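\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator*{\E}{\rm E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Est}{\mathcal{E}}
\newcommand{\Lrn}{\mathcal{L}}
\newcommand{\Prp}{\mathcal{L}^{\rm prop}}
\newcommand{\e}{\epsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}

\title{Optimal Rates for Sample Selection Bias Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the minimax cost of not knowing the weights in sample
selection bias correction, when the weight function is only known to belong to
a given bounded class. For a hypothesis set of VC-dimension $v$ and any class
of weight functions with values in a fixed finite set, we show that the optimal
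excess error of agnostic learning from $n$ points is $\sqrt{v/n}+d/n$, up to
logarithmic factors, where $d$ is a combinatorial dimension of the weight
class. For every real-valued class, we give the exact minimax exponent of
proper learning. These rates are achieved by reweighting, but with weights that
depend on the labels: any reweighting that ignores the labels can incur
$\sqrt{d/n}$. Our analysis rests on a bound for the estimation of a mean from a
biased sample, in terms of the \emph{mutual} fat-shattering dimension of the
weights and the regression functions. The bound is optimal among those based on
that dimension, and it gives nearly parametric rates in cases where neither
function can be learned.
\end{abstract}

\section{Introduction}

In many applications, labels are available only for a part of the data, and the
chance that a point is labeled depends on the point. A hypothesis trained on
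the labeled part is then tuned to the wrong distribution
\citep{heckman,zadrozny}. The usual remedy is to weight each labeled point by
the inverse of its selection probability. When these weights are known and
bounded, the standard learning guarantees are restored \citep{cmm}.

The weights are rarely known. \citet{cmrr} asked how much accuracy is lost by
estimating them, and gave upper bounds for a cluster-based technique and for
the kernel mean matching (KMM) of \citet{huang}. With $d$ clusters and $n$
points, their bound is at best of order $\sqrt{d/n}$. Further guarantees for
particular techniques were given by \citet{yu} and \citet{adil}. Such results
leave two questions open. What is the smallest loss achievable by any
technique, for a given class of selection mechanisms? Is it achieved by first
estimating the weights from unlabeled data and then training on the weighted
sample?

Much is known in statistics about the related problem of estimating one mean.
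The bias of the doubly robust estimator \citep{rrz} is bounded by the product
of the errors made on the weights and on the regression function
\citep{dml,foster}. Sharper results hold for H\"older classes \citep{robins17},
Donsker classes of regression functions \citep{hirshberg}, sparse logistic
selection \citep{wang}, and discrete inputs \citep{zeng}. Recently,
\citet{guetal}, \citet{gu} and \citet{husl} obtained sharp rates for black-box
classes, chiefly in the partially linear model, which also account for
approximation errors. These guarantees require at least one of the two functions
to be learnable, and the lower bounds concern specific or worst-case classes.
\citet{cai} use the fat-shattering dimension to learn selection probabilities.
Closest to our work, \citet{hupeale} introduced the mutual fat-shattering
dimension of two classes and showed that it governs multiaccurate prediction.
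Combined with the observation of \citet{kim} that multiaccuracy corrects a
covariate shift, their results yield a consistent estimator whenever that
dimension is finite. That route, however, cannot in general do better than
$\sqrt{d/n}$. Our subject is the optimal rate.

This paper answers both questions. We show that a mean can be estimated with
error $n^{-1/2}+\rho_n$, up to logarithmic factors, for every pair of classes
and every input distribution. Here, $\rho_n$ is an explicit function of the
mutual dimension, at most $d/n$ when the dimension is at most $d$, and no bound
in terms of that dimension can be smaller. For example, the rate is nearly
$n^{-1/2}$ for two classes of monotone functions in the plane, neither of which
is learnable.

We then derive weights for agnostic learning, and prove lower bounds that hold
for every class. For a hypothesis set of VC-dimension $v$ and finitely many
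selection rates, the sample complexity is
\begin{equation*}
\widetilde\Theta\Bigl(\frac{v}{\e^2}+\frac{d}{\e}\Bigr),
\end{equation*}
where $d$ is the size of the largest set shattered by the weight class on which
two hypotheses disagree everywhere. For an arbitrary real-valued class, if this
dimension grows as $\beta^{-q}$ at scale $\beta$, the minimax exponent of proper
learning is $\min(1/2,1/q)$. The answer to the second question is negative.
There are classes for which all weights computed without the labels, including
those of KMM, lead to an excess error of order $\sqrt{d/n}$.

Several earlier ideas enter the proofs. Our covering lemma adapts to pairs of
classes the counting of shattered sets used by \citet{ahhm}. Our estimator is a
doubly robust average whose predictions come from defensive forecasting
\citep{vovk}. Its tests are related to the specialists of \citet{freund} and to
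second-order multicalibration \citep{okoroafor}. The use of the labels to cancel
the first-order effect of an error on the weights appears in \citet{wang}. The
lower bounds combine correlated perturbations \citep{robins09}, moment matching
\citep{wuyang,zeng}, and a counting argument of \citet{abch}.

Section~\ref{sec:setting} defines the learning and estimation problems.
Section~\ref{sec:dimension} introduces $\rho_n$ and proves the covering results.
The upper bounds are given in Section~\ref{sec:upper}. Section~\ref{sec:lower}
contains the lower bounds, the resulting minimax rates, and the comparison with
weights that ignore the labels.

\section{Bias Correction with Unknown Weights}
\label{sec:setting}

\subsection{Problem}

Let $X$ be the input space and let $(x_1,y_1),\ldots,(x_n,y_n)$, $n\geq3$, be
drawn i.i.d.\ from a distribution $\D$ with regression function
$f(x)=\E[y|x]$. Each point comes with a selection variable $s_t\in\{0,1\}$.
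Given $x_t$, it is independent of $y_t$ and of the other points, and equals $1$
with probability $p(x_t)$. The learner observes all $x_t$ and $s_t$, and observes
$y_t$ only for $t$ in $S=\{t\colon s_t=1\}$.

The ideal weight is $w=1/p$. We assume that $w\leq B$ for a known $B\geq2$, and
that the normalized weight $g=w/B$ belongs to a known nonempty class
$G\subseteq[1/B,1]^X$. Nothing is assumed about the distribution of $x$. We
consider two tasks.

In \emph{learning}, the labels are binary, $f$ is arbitrary, and
$H\subseteq\{0,1\}^X$ has VC-dimension $v$, with $1\leq v<\infty$. With
$R(h)=\Pr_\D[h(x)\neq y]$, the minimax excess error is
\begin{equation*}
\Lrn_n(H,G)=\inf_{\hat h}\ \sup_{\D,\ g\in G}\ \E\bigl[R(\hat h)-\inf_{h\in H}R(h)\bigr].
\end{equation*}
We write $\Prp_n(H,G)$ when $\hat h$ is required to lie in $H$. Since selection
only removes labels, the classical lower bound for agnostic learning
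\citep[Chapter~5]{ab99} applies:
\begin{equation}
\label{eq:classical}
\Prp_n(H,G)\geq\Lrn_n(H,G)\geq c\min(1,\sqrt{v/n}).
\end{equation}

In \emph{estimation}, $y\in[0,1]$, $f$ belongs to a known class
$F\subseteq[0,1]^X$, and the target is $\theta=\E_\D[y]$. For instance, $y$ may
be the cost of a fixed hypothesis. We denote by $\Est_n(F,G)$ the minimax value
of $\E|\hat\theta-\theta|$.

Throughout, $C$ and $c$ are positive absolute constants that may change from
line to line, and $a\wedge b=\min(a,b)$. We leave aside questions of
measurability, which do not arise when $X$ is countable.

\subsection{Weighted Samples}

Given weights $\omega=(\omega_t)_{t\in S}$, the weighted empirical error is
\begin{equation*}
\widehat R_\omega(h)=\frac1n\sum_{t\in S}\omega_t\,\ind[h(x_t)\neq y_t].
\end{equation*}
A \emph{reweighting algorithm} computes $\omega$ and returns a minimizer of
$\widehat R_\omega$ over $H$. It is \emph{label-blind} if $\omega$ and the rule for
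breaking ties depend only on $(x_t,s_t)_{t\leq n}$ and on independent
randomness. KMM, cluster frequencies based on the inputs, and regression of $s$
on $x$ all produce label-blind weights.

\section{Mutual Dimension}
\label{sec:dimension}

The first notion below is, up to normalization, that of \citet{hupeale}.

\begin{definition}
A class $F$ \emph{$\alpha$-shatters} a finite set $Z$ with witness
$r\colon Z\to\Rset$ if, for every $\sigma\in\{-,+\}^Z$, some $f\in F$ satisfies
$f(x)\leq r(x)$ when $\sigma_x=-$ and $f(x)\geq r(x)+\alpha$ when $\sigma_x=+$.
For $\alpha,\beta\in(0,1]$, the \emph{mutual dimension} $d_{F,G}(\alpha,\beta)$ is
the supremum of the sizes of the sets both $\alpha$-shattered by $F$ and
$\beta$-shattered by $G$. The \emph{disagreement dimension} $d_H(\beta)$ is the
supremum of the sizes of the sets $\beta$-shattered by $G$ and contained in
$\{x\colon h(x)\neq h'(x)\}$ for some $h,h'\in H$.
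\end{definition}

We call \emph{profile} any function $d\colon(0,1]^2\to\{0,1,\ldots,\infty\}$ that
is non-increasing in each argument. We view $d_H$ as a profile that does not
depend on $\alpha$. Our bounds are expressed in terms of
\begin{equation}
\label{eq:rho}
\rho_n(d)=\sup\bigl\{\alpha\beta\colon\ d(\alpha,\beta)\geq n\max(\alpha,\beta)^2\bigr\},
\end{equation}
with $\sup\emptyset=0$.

\begin{proposition}
\label{prop:rho}
(a) If $d\leq d_0$ everywhere, then $\rho_n(d)\leq d_0/n$.

\noindent(b) If $d(\alpha,\beta)\leq A\beta^{-q}$ with $q\geq2$, then
$\rho_n(d)\leq(A/n)^{1/q}$.

\noindent(c) Let $X=\Rset^2$. Let $F$ consist of the functions non-decreasing in
both coordinates, and $G$ of those non-decreasing in the first and
non-increasing in the second. Then, $\rho_n(d_{F,G})\leq n^{-1/2}$.
\end{proposition}
\begin{proof}
Let $(\alpha,\beta)$ satisfy the condition in (\ref{eq:rho}). In case (a),
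$n\alpha\beta\leq d_0$. In case (b), $\alpha^q\leq\alpha^2\leq A\beta^{-q}/n$. In
case (c), let $Z$ be shattered by both classes. If $x\leq x'$ coordinatewise
for distinct points of $Z$, the pattern with $+$ at $x$ and $-$ at $x'$ gives
$r(x)+\alpha\leq r(x')$. Since $r\in[0,1-\alpha]$, chains have at most $1/\alpha$
points, and $Z$ is a union of at most $1/\alpha$ antichains. An antichain is a
chain for the order that defines $G$, and thus has at most $1/\beta$ points.
Therefore, $n\alpha\beta\leq d_{F,G}(\alpha,\beta)\leq1/(\alpha\beta)$.\qed
\end{proof}
Note that each class in (c) $\frac12$-shatters arbitrarily large sets. Thus,
neither $f$ nor $g$ can be learned uniformly over input distributions.

\subsection{Covering by Thin Boxes}

Here and in Section~\ref{sec:sequential}, we fix $x_1,\ldots,x_n$ and identify
functions with vectors, $f_t=f(x_t)$. Two indices carrying the same point cannot
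be shattered, so this does not increase the dimension. Let $d\leq n$ be the
mutual dimension of the resulting sets of vectors and let $\rho_n=\rho_n(d)$.

A \emph{box} is a set $\{(f,g)\colon f_t\in I_t,\ g_t\in J_t\text{ for all }t\}$,
where $I_t,J_t\subseteq[0,1]$ are closed intervals. Neither $F$ nor $G$ need have
a small cover. We show that $F\times G$ is nevertheless covered by few boxes,
each of which locates one of the two values at each point. Let
$\Gamma=\{2^{-j}\colon0\leq j\leq\lceil\log_2n\rceil\}$.

\begin{lemma}
\label{lem:cover}
For $\alpha,\beta\in\Gamma$, the set $F\times G$ is covered by at most
$\exp(C\,d(\alpha,\beta)\log^2n)$ boxes such that, in each box and for each $t$,
$|I_t|\leq2\alpha$ or $|J_t|\leq2\beta$.
\end{lemma}
\begin{proof}
Consider the triples $(Z,r,r')$ where $Z\subseteq\{1,\ldots,n\}$, $r$ maps $Z$ to
the grid $\{0,\alpha,\ldots,1-\alpha\}$, and $r'$ maps $Z$ to the grid
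$\{0,\beta,\ldots,1-\beta\}$. For $F'\subseteq F$ and $G'\subseteq G$, let
$\Phi(F',G')$ count the triples such that $F'$ $\alpha$-shatters $Z$ with witness
$r$ and $G'$ $\beta$-shatters $Z$ with witness $r'$. If both classes are nonempty,
$Z=\emptyset$ is counted and $1\leq\Phi(F',G')\leq(1+4n^3)^{d(\alpha,\beta)}$.

Fix $t$. For grid points $a$ and $b$, let $F_a^-=\{f\in F'\colon f_t\leq a\}$ and
$F_a^+=\{f\in F'\colon f_t\geq a+\alpha\}$, and define $G_b^\pm$ similarly. Then,
\begin{equation}
\label{eq:four}
\Phi(F_a^-,G')+\Phi(F_a^+,G')+\Phi(F',G_b^-)+\Phi(F',G_b^+)\leq3\,\Phi(F',G').
\end{equation}
Indeed, a triple counted on the left is counted by $\Phi(F',G')$. If it is
counted four times, then $t\notin Z$, since otherwise $F_a^-$ forces $r(t)<a$ and
$F_a^+$ forces $r(t)>a$. Adding $t$ to $Z$ with witnesses $a$ and $b$ then gives a
triple counted by $\Phi(F',G')$ and by none of the four terms. This map is
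injective, which proves (\ref{eq:four}).

Call one of these subclasses \emph{light} if its term is at most
$\frac34\Phi(F',G')$. By (\ref{eq:four}), either one of $F_a^\pm$ is light for
every $a$, or one of $G_b^\pm$ is light for every $b$. In the first case, let $a$
be the least grid point for which $F_a^-$ is not light, with $a=1$ if there is
none, and guess that $f_t\in[a-\alpha,a+\alpha]\cap[0,1]$. Any $f\in F'$ for which
the guess is wrong lies in a light class, namely $F_{a-\alpha}^-$ or $F_a^+$.
Otherwise, make the corresponding guess for $g_t$.

Given $(f,g)$, start from $(F',G')=(F,G)$ and process $t=1,\ldots,n$. If the guess
is right, use the guessed interval. If it is wrong, use a grid interval
containing the value, and replace $F'$ or $G'$ by the light class just described.
In both cases, take $[0,1]$ as the other interval. The pair $(f,g)$ remains in
$F'\times G'$, so there are at most $\log_{4/3}\Phi(F,G)\leq C\,d(\alpha,\beta)\log n$
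wrong guesses. The box is determined by the time, the direction and the grid
interval of each wrong guess, for which there are at most $4n^2$ choices.\qed
\end{proof}

The next lemma combines all pairs of scales in a single chain. In a box $Q^\ell$,
we denote the intervals by $I_t^\ell$ and $J_t^\ell$.

\begin{lemma}
\label{lem:chain}
There exist $K\leq C\log^2n$, numbers $c_1,\ldots,c_K\geq0$ and, for each
$(f,g)\in F\times G$, boxes
$[0,1]^{2n}=Q^0\supseteq Q^1\supseteq\cdots\supseteq Q^K\ni(f,g)$ with the following
properties. As $(f,g)$ varies, $(Q^{\ell-1},Q^\ell)$ takes at most $e^{c_\ell}$
values. For any $L\geq1$, with $\gamma_\ell=\sqrt{(c_\ell+L)/n}$ and
$\bar\rho=C\rho_n\log^4n+2L/n$, for all $t$ and $\ell$,
\begin{equation}
\label{eq:thin}
\bigl(|I_t^{\ell-1}|\wedge\gamma_\ell\bigr)\bigl(|J_t^{\ell-1}|\wedge\gamma_\ell\bigr)\leq\bar\rho
\qquad\text{and}\qquad|I_t^K|\,|J_t^K|\leq\bar\rho.
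\end{equation}
\end{lemma}
\begin{proof}
Order the $K=|\Gamma|^2$ pairs of scales so that their dimensions satisfy
$d_1\leq\cdots\leq d_K$. For each pair, choose a box of Lemma~\ref{lem:cover}
containing $(f,g)$, and let $Q^\ell$ be the intersection of the first $\ell$ boxes.
The first property holds with $c_\ell=\Lambda d_\ell$, where
$\Lambda=C\log^4n\geq8$. The finest pair of scales gives $|I_t^K||J_t^K|\leq2/n$.

Let $a=|I_t^{\ell-1}|$ and $b=|J_t^{\ell-1}|$. If $a\wedge b\leq2/n$ or
$c_\ell\leq L$, the first product in (\ref{eq:thin}) is at most $2L/n$. Otherwise,
there are $\alpha,\beta\in\Gamma$ with $2\alpha<a\leq4\alpha$ and
$2\beta<b\leq4\beta$. This pair cannot be among the first $\ell-1$, so
$d(\alpha,\beta)\geq d_\ell$. With $z=\sqrt{d_\ell/n}$, the pair
$(\alpha\wedge z,\beta\wedge z)$ thus satisfies the condition in (\ref{eq:rho}).
Since $\gamma_\ell\leq\sqrt{2\Lambda}\,z$ and $4\leq\sqrt{2\Lambda}$, we obtain
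$(a\wedge\gamma_\ell)(b\wedge\gamma_\ell)\leq2\Lambda(\alpha\wedge z)(\beta\wedge z)\leq2\Lambda\rho_n$.\qed
\end{proof}

\section{Effect of Estimation Error: Upper Bounds}
\label{sec:upper}

\subsection{Sequential Estimation}
\label{sec:sequential}

We process the points in order. A \emph{forecasting rule} chooses
$(\hat f_t,\hat g_t)\in[0,1]^2$ from $x_1,\ldots,x_n$ and $(s_i,s_iy_i)_{i<t}$. Our
estimator is
\begin{equation}
\label{eq:estimator}
\hat\theta=\frac1n\sum_{t=1}^n\bigl[\hat f_t+B\hat g_t\,s_t(y_t-\hat f_t)\bigr].
\end{equation}
Let $\ip{u}{u'}=\sum_tp_tu_tu'_t$ and $\norm{u}^2=\ip{u}{u}$, and let ${\rm E}_t$
denote the expectation given the inputs and the rounds before $t$. Since
$Bp_tg_t=1$, the $t$th term of (\ref{eq:estimator}) has conditional mean
$f_t-Bp_t(f_t-\hat f_t)(g_t-\hat g_t)$. Thus, we need forecasts that make
$\ip{f-\hat f}{g-\hat g}$ small, although both factors may have a large norm.

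A \emph{test} is a sequence of continuous functions $u_t\colon[0,1]^2\to[-1,1]$,
together with a type, $f$ or $g$. We also write $u$ for the vector with entries
$u_t(\hat f_t,\hat g_t)$.

\begin{lemma}
\label{lem:forecast}
Consider finitely many tests, with masses $\pi(u)>0$ of sum at most $1$. There is
a forecasting rule such that, for any $f$, $g$ and $\delta\in(0,1)$, with
probability at least $1-2\delta$, every test of type $f$ satisfies
\begin{equation}
\label{eq:test}
\ip{u}{f-\hat f}\leq\tfrac12\norm{u}^2+16\log\frac1{\pi(u)\delta},
\end{equation}
and every test of type $g$ satisfies the same bound with $g-\hat g$ in place of
$f-\hat f$.
\end{lemma}
\begin{proof}
Let $e_t=s_t(y_t-\hat f_t)$ for type $f$, and $e_t=1/B-s_t\hat g_t$ for type $g$.
Then, ${\rm E}_t[e_t]$ equals $p_t(f_t-\hat f_t)$ or $p_t(g_t-\hat g_t)$
respectively. In both cases $|e_t|\leq1$ and, since $p_t\geq1/B$,
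${\rm E}_t[e_t^2]\leq2p_t$. Let $\xi_t(u)=u_te_t/8$ and
$M_t(u)=\prod_{i\leq t}(1+\xi_i(u))$.

At round $t$, for $z\in[0,1]^2$, let $A(z)\in\Rset^2$ have as coordinates the sums
of $\pi(u)M_{t-1}(u)u_t(z)$ over the tests of each type. By Brouwer's theorem,
some $z$ equals the projection of $z+A(z)$ on the square. We forecast this $z$.
It satisfies $A(z)\cdot(z'-z)\leq0$ for all $z'$ in the square. The conditional
mean of the increment of $\sum_u\pi(u)M_t(u)$ is
$\frac{p_t}8A(z)\cdot((f_t,g_t)-z)\leq0$, so this sum is a non-negative
supermartingale. Since $1/(1+\xi)\leq1-\xi+2\xi^2$ for $|\xi|\leq1/2$, so is
\begin{equation*}
M'_t(u)=M_t(u)^{-1}\exp\Bigl(\sum_{i\leq t}{\rm E}_i\bigl[\xi_i(u)-2\xi_i(u)^2\bigr]\Bigr).
\end{equation*}
By Markov's inequality, with probability at least $1-2\delta$, both
$\sum_u\pi(u)M_n(u)$ and $\sum_u\pi(u)M'_n(u)$ are at most $1/\delta$. Then, for a
test of type $f$,
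\begin{equation*}
\tfrac18\ip{u}{f-\hat f}-\tfrac1{16}\norm{u}^2\leq\log\bigl(M_n(u)M'_n(u)\bigr)\leq2\log\frac1{\pi(u)\delta},
\end{equation*}
and likewise for type $g$.\qed
\end{proof}

The following proposition is the main step. The forecaster does not try to
identify the boxes that contain $(f,g)$. It passes tests for all boxes at once,
and the right ones are used only in the analysis.

\begin{proposition}
\label{prop:bias}
For any $\delta\in(0,1)$, there is a forecasting rule such that, for all
$(f,g)\in F\times G$, with probability at least $1-2\delta$,
\begin{equation*}
|\ip{f-\hat f}{g-\hat g}|\leq C\Bigl(n\rho_n+\log\frac2\delta\Bigr)\log^6n
\quad\text{and}\quad
\norm{\hat g}^2\leq\frac{2n}B+32\log\frac2\delta.
\end{equation*}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:chain} with $L=\log(12K/\delta)$, and let
$D_\ell=c_\ell+L=n\gamma_\ell^2$. For a chain of boxes, let $f_t^\ell$ be the point
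of $I_t^\ell$ closest to $\hat f_t$, and $g_t^\ell$ the point of $J_t^\ell$ closest to
$\hat g_t$. These are continuous functions of the forecast, with $f^0=\hat f$ and
$g^0=\hat g$. Let $\Delta f^\ell=f^\ell-f^{\ell-1}$ and
$\Delta g^\ell=g^\ell-g^{\ell-1}$. If $\bar\rho<\gamma_\ell^2\leq1$, define
\begin{equation*}
\kappa_\ell=\bar\rho/\gamma_\ell<\gamma_\ell
\quad\text{and}\quad
\psi_\ell(z)=\frac{\gamma_\ell}{\kappa_\ell}\,\sgn(z)\,(|z|\wedge\kappa_\ell).
\end{equation*}
Otherwise, let $\psi_\ell(z)=z$.

\emph{Tests.} For each $\ell$ and each value of $(Q^{\ell-1},Q^\ell)$, we use the
tests $f^\ell-\hat f$ and $\pm\psi_\ell(\Delta g^\ell)$ of type $f$, and the tests
$g^\ell-\hat g$ and $\pm\psi_\ell(\Delta f^\ell)$ of type $g$. Each has mass
$e^{-c_\ell}/(12K)$, so the last term of (\ref{eq:test}) is $16D_\ell$. We add the
test $-\hat g$ of type $g$, with mass $1/2$. Assume that the event of
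Lemma~\ref{lem:forecast} holds. Since $\ip{\hat g}{g}\leq n/B$, the last test gives
the bound on $\norm{\hat g}^2$. From now on, the chain is that of the true pair
$(f,g)$.

\emph{Size of the increments.} Since $f_t\in I_t^\ell$, we have
$(f_t^\ell-\hat f_t)(f_t-\hat f_t)\geq(f_t^\ell-\hat f_t)^2$. Thus, (\ref{eq:test})
gives $\norm{f^\ell-\hat f}^2\leq32D_\ell$. The intervals are nested, so
$f_t^{\ell-1}$ lies between $\hat f_t$ and $f_t^\ell$. The same holds for $g$. Hence,
for $j\in\{\ell-1,\ell\}$,
\begin{equation}
\label{eq:norms}
\norm{\Delta f^\ell}^2,\ \norm{\Delta g^\ell}^2,\ \norm{f^j-\hat f}^2,\ \norm{g^j-\hat g}^2\ \leq\ 32D_\ell.
\end{equation}
Let $u=\psi_\ell(\Delta f^\ell)$. Either $u=\Delta f^\ell$ or $|u_t|\leq\gamma_\ell$
for all $t$, so $\norm{u}^2\leq32D_\ell$. By the tests $\pm u$ and the
Cauchy-Schwarz inequality,
\begin{equation}
\label{eq:cross}
|\ip{u}{g-g^j}|\leq|\ip{u}{g-\hat g}|+\norm{u}\,\norm{g^j-\hat g}\leq64D_\ell.
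\end{equation}

\emph{Contribution of one level.} We claim that, for $j\in\{\ell-1,\ell\}$,
\begin{equation}
\label{eq:level}
|\ip{\Delta f^\ell}{g-g^j}|\leq71\,n\bar\rho.
\end{equation}
Let $a_t=|I_t^{\ell-1}|$ and $b_t=|J_t^{\ell-1}|$, so that
$|\Delta f_t^\ell|\leq a_t$ and $|g_t-g_t^j|\leq b_t$. If $\gamma_\ell>1$, then
$a_tb_t\leq\bar\rho$ by (\ref{eq:thin}), and the claim follows. If
$\gamma_\ell^2\leq\bar\rho$, it follows from (\ref{eq:cross}). In the remaining
case, write $\Delta f^\ell=(\kappa_\ell/\gamma_\ell)u+z$. By (\ref{eq:cross}), the
first part contributes at most $64D_\ell\kappa_\ell/\gamma_\ell=64n\bar\rho$. For the
second, $|z_t|\leq|\Delta f_t^\ell|$, and $z_t\neq0$ implies
$a_t\wedge\gamma_\ell>\kappa_\ell$. For such $t$, (\ref{eq:thin}) gives
$b_t\wedge\gamma_\ell\leq\bar\rho/(a_t\wedge\gamma_\ell)<\gamma_\ell$, and so
$b_t\leq\bar\rho/(a_t\wedge\gamma_\ell)$. Therefore, by (\ref{eq:norms}),
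\begin{equation*}
\sum_tp_t|z_t|b_t\leq\bar\rho\sum_tp_t\Bigl(1+\frac{|\Delta f_t^\ell|}{\gamma_\ell}\Bigr)
\leq\bar\rho\Bigl(n+\frac{\sqrt{32nD_\ell}}{\gamma_\ell}\Bigr)\leq7n\bar\rho.
\end{equation*}
This proves (\ref{eq:level}). The same bound holds with $f$ and $g$ exchanged.

\emph{Summation.} By telescoping,
\begin{equation*}
\ip{f-\hat f}{g-\hat g}=\sum_{\ell=1}^K\Bigl[\ip{\Delta f^\ell}{g-g^{\ell-1}}+\ip{\Delta g^\ell}{f-f^\ell}\Bigr]+\ip{f-f^K}{g-g^K}.
\end{equation*}
By (\ref{eq:level}) and (\ref{eq:thin}), the absolute value is at most
$(142K+1)n\bar\rho$, which gives the stated bound.\qed
\end{proof}

\begin{theorem}
\label{th:estimation}
Let $F\subseteq[0,1]^X$, $G\subseteq[1/B,1]^X$ and $\delta\in(0,1)$. There is an
estimator $\hat\theta$ such that, for all $f\in F$ and $g\in G$, conditionally on
any $x_1,\ldots,x_n$, with probability at least $1-\delta$,
\begin{equation*}
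\Bigl|\hat\theta-\frac1n\sum_{t=1}^nf(x_t)\Bigr|\leq C\sqrt{\frac{B\log\frac2\delta}n}+CB\Bigl(\rho_n(d_{F,G})+\frac{\log\frac2\delta}n\Bigr)\log^6n.
\end{equation*}
For i.i.d.\ inputs from any distribution, the same bound holds for
$|\hat\theta-\theta|$.
\end{theorem}
\begin{proof}
Use (\ref{eq:estimator}) with the rule of Proposition~\ref{prop:bias}. Then,
$n\hat\theta-\sum_tf_t=W-B\ip{f-\hat f}{g-\hat g}$, where $W$ is a sum of martingale
differences bounded by $2B$, whose conditional variances sum to at most
$B^2\norm{\hat g}^2$. On the event of the proposition, this sum is at most
$V=2nB+32B^2\log\frac2\delta$. By the inequality of \citet{freedman}, the
probability that it is at most $V$ while
$|W|>\sqrt{2V\log(1/\delta)}+2B\log(1/\delta)$ is at most $2\delta$. Replacing
$\delta$ by $\delta/4$ gives the first statement. The second follows from
Hoeffding's inequality.\qed
\end{proof}
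For the monotone classes of Proposition~\ref{prop:rho}(c), the error is thus
$n^{-1/2}$ up to logarithmic factors, for every distribution in the plane. A
bound by the product of the two worst-case learning errors does not even tend
to zero in that example.

\subsection{Label-Dependent Weights}

We now convert these estimates into weights. As in KMM, the weights solve a
matching problem. The quantities matched, however, are differences of errors,
which depend on the labels.

\begin{theorem}
\label{th:learning}
Let $\delta\in(0,1)$ and $A=v\log n+\log\frac2\delta$. There are weights
$\omega\in[1,B]^S$, computed from the observed data, such that for every $\D$ and
every $g\in G$, with probability at least $1-\delta$, for all $h,h'\in H$,
\begin{equation*}
\bigl|\widehat R_\omega(h)-\widehat R_\omega(h')-R(h)+R(h')\bigr|\leq C\sqrt{\frac{BA}n}+CB\Bigl(\rho_n(d_H)+\frac An\Bigr)\log^6n.
\end{equation*}
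In particular, the right-hand side bounds the excess error of any minimizer of
$\widehat R_\omega$ over $H$.
\end{theorem}
\begin{proof}
Let $\e$ be the right-hand side with $C=1$. Condition on the inputs. By Sauer's
lemma, $H$ has at most $(n+1)^v$ restrictions to them. Let
$R_n(h)=\frac1n\sum_t\Pr[h(x_t)\neq y_t|x_t]$. For a pair $h,h'$, let
$Z=\{t\colon h(x_t)\neq h'(x_t)\}$ and $y'_t=\ind[t\in Z]\,\ind[h(x_t)\neq y_t]$. Then,
\begin{equation*}
R_n(h)-R_n(h')=\frac2n\sum_t\E[y'_t|x_t]-\frac{|Z|}n.
\end{equation*}
The regression function of $y'$ belongs to the class of $[0,1]$-valued functions
that vanish where $h=h'$. The mutual dimension of this class and $G$ is at most
$d_H$. By Theorem~\ref{th:estimation} and the union bound, we obtain estimates
$\widehat\Delta(h,h')$ that are all within $C\e$ of $R_n(h)-R_n(h')$, with
probability at least $1-\delta/3$. Define $\omega$ as a solution of
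\begin{equation*}
\min_{\omega\in[1,B]^S}\ \max_{h,h'\in H}\ \bigl|\widehat R_\omega(h)-\widehat R_\omega(h')-\widehat\Delta(h,h')\bigr|.
\end{equation*}
The ideal weights $w$ are feasible. The quantity $\widehat R_w(h)$ has mean $R_n(h)$
and is an average of independent terms in $[0,B]$ of variance at most $B$. By
Bernstein's inequality and the union bound, $|\widehat R_w(h)-R_n(h)|\leq C\e$ for
all $h$, with probability at least $1-\delta/3$. Thus, the minimum is at most
$C\e$, and $\widehat R_\omega(h)-\widehat R_\omega(h')$ is within $C\e$ of
$R_n(h)-R_n(h')$.

Finally, with probability at least $1-\delta/3$, the empirical error of every $h$
on the fully labeled sample is within $C\sqrt{A/n}$ of $R_n(h)$, by Hoeffding's
inequality and the union bound, and of $R(h)$, by the Vapnik-Chervonenkis
bound.\qed
\end{proof}
The first term of the bound is the usual one for known weights. The dimension of
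the weight class enters only through $\rho_n(d_H)$.

\section{Effect of Estimation Error: Lower Bounds}
\label{sec:lower}

\subsection{Arbitrary Classes}

Shattering only provides inequalities, and the exact value of a function at one
point could reveal its values elsewhere. The following lemma removes this
difficulty at a logarithmic cost. It is close to the results of \citet{ab00} for
a single class, and is proved in the Appendix.

\begin{lemma}
\label{lem:levels}
Suppose that a set of $m\leq n$ points is $\alpha$-shattered by $F$ and
$\beta$-shattered by $G$, and let $0<\eta<\alpha\wedge\beta$. Then, it has a subset $Z$
with $|Z|\geq cm/\log^2(n/\eta)-1$ for which there are levels $f_x^\pm\in[0,1]$ and
$g_x^\pm\in[1/B,1]$, $x\in Z$, with $f_x^+-f_x^-\geq\alpha$, $g_x^+-g_x^-\geq\beta$, and
the following property. For all $\sigma,\tau\in\{-,+\}^Z$, some $(f,g)\in F\times G$
satisfies $|f(x)-f_x^{\tau_x}|\leq\eta$ and $|g(x)-g_x^{\sigma_x}|\leq\eta$ on $Z$.
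\end{lemma}

\begin{theorem}
\label{th:lower}
For all classes $F$, $G$, $H$ and all $\alpha,\beta\in(0,1]$,
\begin{align}
\Est_n(F,G)+\frac1{\sqrt n}&\geq\frac{c\,\alpha\beta}{\log^4(nB)}\Bigl(1\wedge\frac{d_{F,G}(\alpha,\beta)}n\Bigr),\label{eq:low1}\\
\Prp_n(H,G)&\geq\frac{c\,\beta}{\log^5(nB)}\Bigl(1\wedge\frac{d_H(\beta)}n\Bigr),\label{eq:low2}\\
\Lrn_n(H,G)&\geq\frac{c\,\beta^2}{\log^6(nB)}\Bigl(1\wedge\frac{d_H(\beta)}n\Bigr).\label{eq:low3}
\end{align}
\end{theorem}
\begin{proof}
Let $m$ be the minimum of $n$ and the relevant dimension. By (\ref{eq:classical}),
there is nothing to prove if the right-hand side is below a small multiple of
$n^{-1/2}$. Taking $c$ small, we may thus assume that $n$ exceeds any given
constant, that $m\geq\sqrt n\log^4(nB)$, and that the scales appearing in the
bound are at least $n^{-1/2}$.

Apply Lemma~\ref{lem:levels} with $\eta=1/(n^3B)$. For learning, we apply it inside
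a disagreement set, with $F=[0,1]^X$ and $\alpha=1$. This gives points, denoted
$0,1,\ldots,k$, with $cm/\log^2(nB)\leq k\leq n$. We argue as if the levels were
attained exactly. Substituting the actual members of the classes, with the same
input distribution, changes the law of the sample by at most $n(B+1)\eta$ in
total variation, and changes means and errors by at most $\eta$. This affects the
bounds by $O(1/n)$.

\emph{Two priors.} Let $N=\lceil3\log_2n\rceil$. Lagrange interpolation gives
$\mu_0,\ldots,\mu_N$ such that $\sum_i\mu_iP(i^2)=P'(0)$ for all polynomials $P$ of
degree at most $N$. For $i\geq1$,
\begin{equation*}
|\mu_i|=\frac1{i^2}\prod_{1\leq j\leq N,\ j\neq i}\frac{j^2}{|j^2-i^2|}=\frac2{i^2}\,\frac{N!^2}{(N-i)!\,(N+i)!}\leq\frac2{i^2}.
\end{equation*}
Since $\sum_i\mu_i=0$, we have $\bar\mu=\sum_i|\mu_i|\leq7$. Under the prior $\Pi_\pm$,
independently for $j=1,\ldots,k$, draw $(i,\sigma,\tau)\in\{0,\ldots,N\}\times\{-1,1\}^2$
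with probability $(|\mu_i|\pm\sigma\tau\mu_i)/(4\bar\mu)$, and set
\begin{equation*}
\lambda_j=\frac{i^2}{4N^2B},\qquad w_j=Bg_j^\sigma,\qquad f_j=f_j^\tau.
\end{equation*}
Note that $\lambda_jw_j\leq1/4$. At point $0$, fix the levels $f_0$ and $w_0$ and let
$\lambda_0w_0=100n$. Point $j$ is given probability $\lambda_jw_j/T$, where
$T=\sum_{j=0}^k\lambda_jw_j\in[100n,101n]$.

We give the learner a Poisson number of observations, with mean $T$. This number
is less than $n$ with probability at most $1/n$, so a lower bound in this model
transfers to $n$ observations up to $O(1/n)$. The numbers of positive, negative
and unlabeled observations at $j$ are then independent Poisson variables with
means $\lambda_jf_j$, $\lambda_j(1-f_j)$ and $\lambda_j(w_j-1)$.

\emph{The priors are indistinguishable.} At one point, the counts
$(n_1,n_2,n_3)$ have probability
\begin{equation*}
e^{-\lambda w}\,\frac{(\lambda f)^{n_1}(\lambda(1-f))^{n_2}(\lambda(w-1))^{n_3}}{n_1!\,n_2!\,n_3!}.
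\end{equation*}
Expand this in powers of $\lambda$ and integrate against the difference
$\sigma\tau\mu_i/(2\bar\mu)$ of the priors. The terms of degree $0,2,3,\ldots,N$ vanish
by the choice of $\mu$. The term of degree $1$ is affine in $(f,w)$, and vanishes
when summed against $\sigma\tau$. The absolute values of the terms of degree $l$,
summed over all counts, total at most $(2\lambda w)^l/l!\leq2^{-l}$. Thus, the two
laws of the counts are within $2^{-N}\leq n^{-3}$ in total variation at each point,
and within $n^{-2}$ overall.

\emph{Estimation.} For $j\geq1$, let $V_j=\lambda_jw_j(f_j-f_0)$. Then,
$\theta=f_0+\sum_jV_j/T$ and $|V_j|\leq1/4$. Since $\sum_i\mu_ii^2=1$,
\begin{equation}
\label{eq:gap}
\E_{\Pi_+}[V_j]-\E_{\Pi_-}[V_j]=\frac{(g_j^+-g_j^-)(f_j^+-f_j^-)}{8\bar\mu N^2}\geq\frac{\alpha\beta}{56N^2}.
\end{equation}
The mean $\bar T$ of $T$ is the same under both priors, and both $T$ and $\sum_jV_j$
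have variance at most $n$. Thus, under $\Pi_\pm$, $\theta$ is within $C/\sqrt n$ in mean
of a constant $\theta_\pm$, with $\theta_+-\theta_-\geq c\alpha\beta k/(nN^2)$. Since the two
laws of the data are within $n^{-2}$, the average over the priors of
$\E|\hat\theta-\theta_\pm|$ is at least $(\theta_+-\theta_-)/4$. This proves
(\ref{eq:low1}).

\emph{Learning.} Exchanging the two labels at some points, we may assume that the
two disagreeing hypotheses are the constants $0$ and $1$ on our points. Since $f$
is unrestricted, we now take $f_0=1/2$ and $f_j^\pm=(1\pm\alpha)/2$, with $\alpha$
chosen below. A classifier with signs $z_j=2\hat h(j)-1$ has error
$1/2-\sum_jz_jV_j/T$. By symmetry and (\ref{eq:gap}), the mean of $V_j$ under
$\Pi_\pm$ is $\pm\zeta_j$, with $\zeta_j\geq\alpha\beta/(112N^2)$. Compare the learner
with the constant $1$ under $\Pi_+$ and with $0$ under $\Pi_-$, and replace $T$ by
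$\bar T$. Under the equal mixture of the priors, the expected excess error is at
least
\begin{equation}
\label{eq:excess}
\frac1{\bar T}\Bigl(\sum_{j=1}^k\zeta_j-\sum_{j=1}^k\E[z_jV_j]\Bigr)-\frac C{\sqrt n}.
\end{equation}

For a proper learner, take $\alpha=1$. Under $\Pi_\pm$, write
$\sum_jz_jV_j=\pm\sum_jz_j\zeta_j+\sum_jz_j(V_j\mp\zeta_j)$. The first term has mean at
most $k/n^2$ under the mixture, by indistinguishability. The vector $z$ takes at
most $(n+1)^v$ values, so by Hoeffding's maximal inequality the second has mean at
most $C\sqrt{nv\log n}$. Thus, $\Prp_n+C\sqrt{(v\log n)/n}\geq c\beta k/(nN^2)$.
Together with (\ref{eq:classical}), this gives (\ref{eq:low2}).

For an arbitrary learner, take $\alpha=\beta/(7N^2)$ and fix $j$. At a cost of at most
$n^{-2}$ in $\E[z_jV_j]$, we may assume that the counts at the other points have the
same law under both priors. They are then independent of the variables at $j$,
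and, under the mixture, $\tau$ is uniform and independent of $(i,\sigma)$. Changing
$\tau$ changes the law of the counts at $j$ by at most $\lambda_j\alpha$ in total
variation, since there are $\lambda_j$ labels there on average and each can be coupled
with failure probability $\alpha$. As $\lambda_j\leq1/4$ and $|V_j|\leq\alpha/8$, we get
$\E[z_jV_j]\leq\alpha^2/32+n^{-2}\leq\zeta_j/2+n^{-2}$. By (\ref{eq:excess}),
$\Lrn_n+C/\sqrt n\geq c\beta^2k/(nN^4)$, and (\ref{eq:classical}) gives
(\ref{eq:low3}).\qed
\end{proof}

We can now state the minimax rates. The first result covers every class whose
dimension is essentially reached at a constant scale.

\begin{theorem}
\label{th:rate}
Let $d=\sup_\beta d_H(\beta)$ and assume that $d_H(\beta_0)\geq\beta_0d$ for some
$\beta_0\in(0,1]$. Then, up to powers of $\log n$ and factors depending only on $B$
and $\beta_0$, both $\Lrn_n(H,G)$ and $\Prp_n(H,G)$ are equal to
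\begin{equation*}
\min\Bigl(1,\ \sqrt{\frac vn}+\frac dn\Bigr).
\end{equation*}
Similarly, if $d=\sup d_{F,G}$ and $d_{F,G}(\beta_0,\beta_0)\geq\beta_0d$, then
$\Est_n(F,G)+n^{-1/2}$ is equal to $n^{-1/2}+\min(1,d/n)$ up to such factors.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorems~\ref{th:estimation} and~\ref{th:learning}
with $\delta=1/n$, after truncating $\hat\theta$ to $[0,1]$, and from
Proposition~\ref{prop:rho}(a). The lower bounds follow from (\ref{eq:classical})
and Theorem~\ref{th:lower}.\qed
\end{proof}
The assumption on $d_H$ holds for every class $G$ with values in a fixed finite set,
with $\beta_0$ the smallest gap between two values. It also holds, with
$\beta_0=1/2$, for the class of all weights constant on given clusters. In these
cases, the sample complexity is $\widetilde\Theta(v/\e^2+d/\e)$. Up to logarithmic
factors, estimating the weights thus costs nothing as soon as $n\geq d^2/v$, and,
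when $d\geq v$, not before. The next result needs no assumption on $G$.

\begin{theorem}
\label{th:exponent}
For any $H$ and $G$, let
$q=\limsup_{\beta\to0}\log(1+d_H(\beta))/\log(1/\beta)\in[0,\infty]$. Then,
\begin{equation*}
\liminf_{n\to\infty}\ \frac{-\log\Prp_n(H,G)}{\log n}=\min\Bigl(\frac12,\frac1q\Bigr).
\end{equation*}
\end{theorem}
\begin{proof}
If $q'>\max(q,2)$, then $d_H(\beta)=O(\beta^{-q'})$. By Proposition~\ref{prop:rho}(b)
and Theorem~\ref{th:learning}, the left-hand side is at least $1/q'$. It is always
non-negative, and it is at most $1/2$ by (\ref{eq:classical}). If $0<q'<q$, there
are arbitrarily small $\beta$ with $d_H(\beta)\geq\beta^{-q'}$. Taking
$n=\lfloor\beta^{-q'}\rfloor$ in (\ref{eq:low2}) shows that the left-hand side is at
most $1/q'$.\qed
\end{proof}
For example, a subset of a ball in the Hilbert space of a bounded kernel has
$q\leq2$. Such weights can be estimated with no loss in the exponent, whatever the
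labels.

\subsection{Worst-Case Classes and Label-Blind Weights}

Our last two results share a construction. For an integer $m\geq1$, let $M=2^m$,
$X=\{-1,1\}^M$ and $\bar w=(B+1)/2$. Write $x(i)$ for the $i$th coordinate of $x$. For
$a,b\in[0,1]$, $i\leq M$ and a choice of sign, define the weights, the regression
function of a binary label, and the input distribution by
\begin{equation*}
w_i(x)=\bar w+(\bar w-1)\,b\,x(i),\qquad f_i^\pm(x)=\frac{1\pm a\,x(i)}2,\qquad\Pr[x]=\frac{w_i(x)}{2^M\bar w}.
\end{equation*}
Then, $w_i\in[1,B]$ and
$\theta=\frac12\pm\frac{ab}2\frac{B-1}{B+1}$, so $|\theta-\frac12|\geq ab/6$. Let $P_0$ be
the law of the data for $a=b=0$. With respect to $P_0$, the likelihood ratio of one
observation is
\begin{equation}
\label{eq:lr}
1\pm a\,x(i)(2y-1)\ \text{ if }s=1,\qquad1+b\,x(i)\ \text{ if }s=0.
\end{equation}
Let $G=\{w_i/B\}$ and $F=\{f_i^\pm\}$, and let $H_0$ consist of the two constant
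classifiers. The class $G$ cannot shatter more than $m$ points. Moreover, $G$
shatters no point at a scale above $b$, and $F$ none at a scale above $a$.

The following proposition shows that $\rho_n$ cannot be replaced by any function of
the dimension that is smaller by more than logarithmic factors.

\begin{proposition}
\label{prop:optimal}
For every profile $d$ and every $n$, there are classes with $d_{F,G}\leq d$ and
$\Est_n(F,G)\geq c\rho_n(d)$. If $d$ does not depend on $\alpha$, they also satisfy
$d_{H_0}\leq d$ and $\Prp_n(H_0,G)\geq c\rho_n(d)$.
\end{proposition}
\begin{proof}
We may assume that $\rho_n(d)>0$. Choose $(\alpha,\beta)$ as in (\ref{eq:rho}) with
$\alpha\beta\geq\rho_n(d)/2$. Let $m=\lceil n\max(\alpha,\beta)^2\rceil\leq d(\alpha,\beta)$,
$a=\alpha/2$ and $b=\beta/2$. The bounds on the dimensions follow from the remarks
above. Fix the sign and let $L_i$ be the likelihood ratio of the sample. Under
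$P_0$, $x$ is uniform and independent of $(s,y)$. Thus, by (\ref{eq:lr}),
$\E_{P_0}[L_iL_j]=1$ for $i\neq j$, and
$\E_{P_0}[L_i^2]\leq(1+\max(a,b)^2)^n\leq e^{m/4}$. The $\chi^2$-divergence of the
uniform mixture over $i$ from $P_0$ is then at most $e^{m/4}/2^m\leq0.65$. The
mixtures for the two signs are within $\sqrt{0.65}<0.81$ in total variation, so any
guess of the sign is wrong with constant probability. A wrong sign for
$\hat\theta-\frac12$, or the wrong constant classifier, costs at least $ab/6$.\qed
\end{proof}

Finally, we show that the dependence on the labels in Theorem~\ref{th:learning}
cannot be avoided.

\begin{theorem}
\label{th:blind}
Let $C\log n\leq m\leq n$. There is a class $G$ of $2^m$ two-valued functions such
that every label-blind reweighting algorithm for $H_0$, even with weights of
arbitrary sign and size, has expected excess error at least $c\sqrt{m/n}$ for some
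$\D$ and some $g\in G$.
\end{theorem}
\begin{proof}
Take $a=1$ and $b=\frac12\sqrt{m/n}$, and draw $i$ and the sign uniformly. Let $U$
consist of the selection variables and the unlabeled points. By (\ref{eq:lr}),
given $U$, the labeled inputs are independent, uniform, and independent of $i$.
Thus, the vectors $\xi_j=(x_t(j))_{t\in S}$, $j\leq M$, are i.i.d.\ and symmetric given
$U$. The posterior of $i$ given $(x_t,s_t)_{t\leq n}$ is $\pi_j=L_j/\sum_lL_l$, where
$L_j$ is now the likelihood ratio of $U$. The density of $U$ with respect to $P_0$ is
$\sum_lL_l/M$, so, for the Euclidean norm,
\begin{equation*}
\E\norm{\pi}_2=\frac1M\E_{P_0}\Bigl[\Bigl(\sum_jL_j^2\Bigr)^{1/2}\Bigr]\leq\sqrt{\frac{(1+b^2)^n}M}\leq0.81^m.
\end{equation*}
The signed labels $(2y_t-1)_{t\in S}$ equal $\pm\xi_i$. The algorithm therefore returns
the better constant if $\omega\cdot\xi_i>0$ and the worse one if $\omega\cdot\xi_i<0$. In
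case of a tie, it is right with probability $1/2$, since the sign is independent of
$(x_t,s_t)_{t\leq n}$ and $i$. Its probability of success is thus at most
\begin{equation*}
\frac12+\frac12\E\Bigl[\sup_{\omega\in\Rset^S}\sum_{j=1}^M\pi_j\sgn(\omega\cdot\xi_j)\Bigr].
\end{equation*}
Given $U$, the terms of the sum are independent and centered for each $\omega$.
Homogeneous halfspaces of $\Rset^S$ have VC-dimension at most $n$, so the vector of
signs takes at most $(M+1)^{2n}$ values as $\omega$ varies. By symmetrization and
Hoeffding's maximal inequality, the expectation is at most
$C\sqrt{nm}\,\E\norm{\pi}_2$. This is at most $1/2$ when $m\geq C\log n$. Thus, with
probability at least $1/4$, the excess error is at least $b/3$.\qed
\end{proof}
For this class $d_{H_0}\leq m$, and the weights of Theorem~\ref{th:learning} achieve
$n^{-1/2}+m/n$, up to logarithmic factors. For $m=\lceil\sqrt n\,\rceil$, they nearly
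match the rate $n^{-1/2}$ of the ideal weights, while no label-blind reweighting does
better than $n^{-1/4}$.

\section{Conclusion}

We gave upper and lower bounds on the cost of estimating the weights in sample
selection bias correction, for arbitrary classes and input distributions. They
determine the minimax excess error up to logarithmic factors for all classes with
a fixed finite set of selection rates, and the minimax exponent of proper learning
for all classes. Reweighting achieves these rates, provided that the weights may
depend on the labels.

Several questions remain. Our algorithms enumerate covers and are not efficient,
the logarithmic factors were not optimized, and the weight class is assumed to be
correctly specified. For a particular pair of real-valued classes and a fixed $n$,
the minimax error lies between the bounds of Theorems~\ref{th:lower}
and~\ref{th:estimation}, which need not coincide: $\rho_n$ is shown to be attained
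only by the hardest classes with a given profile. We also leave open the exponent
of improper learning when $q>2$.

\appendix

\section{Proof of Lemma~\ref{lem:levels}}

\begin{proof}
We adapt the counting argument of \citet{abch}. For each sign pattern $\sigma$ on the
$m$ points, choose $f_\sigma\in F$ and $g_\sigma\in G$ realizing it, and let
$\phi_\sigma=(f_\sigma,g_\sigma)$. Partition $[0,1]^2$ into at most $(2/\eta)^2$ square cells
of side at most $\eta$.

A \emph{letter} is a triple $(x,E^-,E^+)$, where $E^\pm$ are cells such that
$\phi_\sigma(x)\in E^-$ and $\phi_{\sigma'}(x)\in E^+$ for some patterns with $\sigma_x=-$ and
$\sigma'_x=+$. Fix two such values as the levels $(f_x^-,g_x^-)$ and $(f_x^+,g_x^+)$ of
the letter. Their coordinates differ by at least $\alpha$ and $\beta$, so $E^-\neq E^+$.
There are at most $P=m(2/\eta)^4$ letters.

A \emph{word} is a set of letters with distinct points. A set $A$ of patterns
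\emph{realizes} a word if, for every choice of one cell in each of its letters, some
$\phi_\sigma$ with $\sigma\in A$ falls in all the chosen cells. Let $\nu(A)$ be the number
of words realized by $A$. We show by induction that $|A|\geq(3P)^i$ implies
$\nu(A)\geq2^i$.

For $i=0$, the empty word is realized. For $i\geq1$, form at least $|A|/3$ disjoint
pairs of elements of $A$. The two patterns of a pair differ at some point and
thus determine a letter. Some letter $(x,E^-,E^+)$ is shared by at least
$(3P)^{i-1}$ pairs. Thus, each of the sets
$A^\pm=\{\sigma\in A\colon\phi_\sigma(x)\in E^\pm\}$ has at least that many elements. A word
realized by $A^-$ or $A^+$ is realized by $A$ and does not use the point $x$. If it is
realized by both, then its extension by $(x,E^-,E^+)$ is also realized by $A$. Hence,
$\nu(A)\geq\nu(A^-)+\nu(A^+)\geq2^i$.

The set of all $2^m$ patterns therefore realizes at least
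$2^{\lfloor m/\log_2(3P)\rfloor}$ words. There are at most $(1+P)^k$ words of length at
most $k$, so some realized word has length at least $m/\log_2^2(3P)-1$. Let $Z$ be its
set of points, with the levels of its letters. Given $\sigma,\tau\in\{-,+\}^Z$, take $f$
from a pair that falls in the cells selected by $\tau$, and $g$ from a pair that falls
in those selected by $\sigma$. Since $\log(3P)\leq C\log(n/\eta)$, this proves the
lemma.\qed
\end{proof}

\end{document}
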